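# How Square Must an Unfolding Be? Exact Limits of Tensor Recovery from Gram Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a $K$th order rank one tensor of size $n\times\cdots\times n$ in Gaussian noise. Zheng and Tomioka showed that mode-wise singular value decompositions succeed at signal-to-noise ratio $\beta\gtrsim n^{K/4}$, with an error that decays first as $1/\beta^4$ and then as $1/\beta^2$. We determine how far this can be improved by an estimator that has unlimited computing power and sees the Gram matrices of all unfoldings with $q$ modes along the rows. For $q<K/2$ the threshold is $n^{(K-q+1)/4}$, and well above it the minimax error is
$$(1+o(1))\left(\frac{n}{\beta^2}+\frac{n^{K-q+1}}{\binom{K-1}{q-1}\beta^4}\right).$$
Once $q\ge K/2$, the second term disappears and the threshold falls to $\sqrt n$. For $q=1$ the ordinary unfolding is asymptotically minimax at every signal level. As a consequence, the subspace norm with subspaces of dimension at most $n/2$ needs $\beta\gtrsim n^{(2K-1)/6}$ to denoise at the ideal rate, and this exponent is attained.

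## 1 Introduction

Many tensor decomposition methods begin by unfolding the data into matrices and computing left singular vectors. The higher-order singular value decomposition (HOSVD) [5] is the standard example. Such a step sees an unfolding $Y$ only through its Gram matrix $YY^\top$. It is natural to ask how much information these matrices retain, and how the answer depends on their shape.

For the rank one model of Richard and Montanari [18], Zheng and Tomioka [22] asked whether an unfolding should be as square as possible. They showed that the ordinary $n\times n^{K-1}$ unfolding already recovers the factors when $\beta\gtrsim n^{K/4}$, with squared error
$$O\big(n^K/\beta^4+n/\beta^2\big).$$
They then built the *subspace norm* from the estimated factors. Only the term $n/\beta^2$ is unavoidable given the whole tensor. One might hope to remove the other term by combining all $K$ decompositions, or by adding those of more nearly square unfoldings.

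Later work settled the behavior of a single unfolding. Cai and Zhang [3] proved that the two-phase rate is minimax for a matrix with an unstructured right factor. Ben Arous, Huang and Huang [2] and Feldman [8] found the exact phase transition of the leading singular vector. These results do not limit estimators that use several unfoldings, which share the same noise and carry the Kronecker structure of the signal. Indeed, methods that return to the tensor itself can remove the $1/\beta^4$ term [21].

Known lower bounds at $n^{K/4}$ concern restricted algorithms, such as sum-of-squares relaxations [10] and low-degree polynomials [13]; see also [7] for statistical queries. We restrict the data and allow any computation. In this respect the closest precedent is the lower bound of Montanari, Reichman and Zeitouni [15] for tests that use the eigenvalues of one matrix.

In quantum information, Gram matrices of unfoldings are called reduced states. Those on about half of the modes determine a generic tensor, and substantially smaller ones do not [6, 11, 20]. Failure of uniqueness, however, says nothing about how well a planted signal can be estimated.

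Our contributions are as follows.

1. We find the exact asymptotic minimax error for every $q$ (Theorem 2 and Table 1). The two-phase behavior is unavoidable for all $q<K/2$ and absent for all $q\ge K/2$.
2. We show that no combination of the $K$ mode-wise Gram matrices improves on the estimator of [22], even by a constant factor in the error or in the threshold (Theorem 3).
3. We determine the approximation error of the subspace norm (Theorem 4). The lower bound holds for every rule that chooses the subspaces from Gram matrices.
4. These results follow from a formula for the joint score of the Gram matrices (Theorem 1), which holds for signals of any rank.

**Table 1.** Order of the signal-to-noise ratio that is necessary and sufficient for estimating a factor from the Gram matrices with $q$ row modes.

| | Ordinary, $q=1$ | Rectangular, $q<K/2$ | $q\ge K/2$ | Whole tensor |
|---|---|---|---|---|
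| Small error | $n^{K/4}$ | $n^{(K-q+1)/4}$ | $\sqrt n$ | $\sqrt n$ |
| Small error of order $n/\beta^2$ | $n^{(K-1)/2}$ | $n^{(K-q)/2}$ | $\sqrt n$ | $\sqrt n$ |

### Notation

The order $K\ge3$ is fixed, $n\to\infty$, and $N=n^K$. We identify tensors with vectors in $\mathbb R^N$ and scale the noise to unit variance. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the spectral norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm. Constants $c,C>0$ depend only on $K$ unless stated otherwise.

For $S\subseteq\{1,\dots,K\}$, let $Y_{(S)}$ be the unfolding of $y$ with the modes in $S$ along the rows. Put
$$G_S=Y_{(S)}Y_{(S)}^\top,\qquad \mathsf G_q=(G_S)_{|S|=q},\qquad m=n^{K-q},\qquad b=\binom{K-1}{q-1}.$$
A *level-$q$ estimator* is any measurable function of $\mathsf G_q$. It may depend on $\beta$. By taking partial traces, it also has access to all smaller Gram matrices.

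## 2 The limits of rectangular unfolding

### 2.1 A linearization bound for the score

Let $y=x+z$, where $x\in\mathbb R^N$ is fixed and $z$ is standard Gaussian. When $x$ moves in a direction $v$, the score of $y$ is $\langle v,z\rangle$, and the score of $\mathsf G_q$ is $\mathbb E[\langle v,z\rangle\mid\mathsf G_q]$. We first show that the latter is almost a linear function of the Gram matrices.

Let $\mathcal A$ be the span of the matrices $B\otimes I$, where $B$ is symmetric and acts on a set $S$ of $q$ modes. Let $\Pi$ be the orthogonal projection of $\mathbb R^{N\times N}$ onto $\mathcal A$. Since $y^\top(B\otimes I)y=\langle B,G_S\rangle$, the linear functions of $\mathsf G_q$ are exactly the forms $y^\top Ay$ with $A\in\mathcal A$.

**Theorem 1.** *Let $1\le q<K/2$ and $L\ge1$. There are $C,n_0$, depending only on $K$ and $L$, such that the following holds whenever $n\ge n_0$ and $1\le\|x\|^2\le Lm$. For $r\in\mathbb R^N$, put*
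$$A=\Pi(rx^\top),\qquad v=r+2Ax,\qquad Q=y^\top Ay-\mathbb E\,y^\top Ay.$$
*Then*
$$\big\|\,\mathbb E[\langle v,z\rangle\mid\mathsf G_q]-Q\,\big\|_{L^2}\le C\,n^{q-K/2}\,\frac{\|x\|\,\|r\|}{\sqrt m}.$$

The proof, in Appendix A, uses Malliavin's integration by parts [17]. This method has been used to bound the Fisher information of Gaussian polynomials [16], and recently the score of a random tensor of growing dimension [4]. Here a single integration by parts leaves a term that does not shrink with the signal. When $3q>K+1$, that term exceeds the true information at the recovery threshold. We remove it by an expansion to order $2K$, with constants independent of the dimension.

### 2.2 Tensor unfolding at level $q$

Now consider the rank one model
$$y=x+z,\qquad x=\beta\,u_1\otimes\cdots\otimes u_K, \tag{1}$$
with unit vectors $u_k\in\mathbb R^n$ and any sequence $\beta=\beta_n\ge1$. Define
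$$\Psi_q=\begin{cases}\dfrac n{\beta^2}+\dfrac{nm}{b\beta^4},&q<K/2,\\[2ex]\dfrac n{\beta^2},&q\ge K/2.\end{cases}$$
For $h\perp u_1$, write $x_h=h\otimes u_2\otimes\cdots\otimes u_K$. The score of $\mathsf G_q$ for the first factor is the vector $s\perp u_1$ given by
$$\langle s,h\rangle=\beta\,\mathbb E[\langle x_h,z\rangle\mid\mathsf G_q],$$
where the factors are held fixed.

**Corollary 1.** *Uniformly over $\beta\ge1$, the factors, and unit vectors $h\perp u_1$, we have $\mathbb E\langle s,h\rangle^2\le(1+o(1))\,n/\Psi_q$.*

An argument in the style of the van Trees inequality [9] converts this into a lower bound. We state it for subspaces, which is the form needed in Section 3.

**Lemma 1.** *Let $u_1$ be uniform on the sphere, with the other factors fixed. Let $\hat P$ be a level-$q$ estimator whose values are orthogonal projectors on $\mathbb R^n$ of rank $H\le n/2$. With $a=n-H-2$,*
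$$\mathbb E\,\frac1{\|(I-\hat P)u_1\|^2}\le1+\frac{2H}a+(1+o(1))\frac{n^2}{a^2\,\Psi_q}.$$

For $q\ge K/2$ almost nothing is lost. The next lemma adapts the uniqueness arguments of [6, 20] to real tensors.

**Lemma 2.** *If $q\ge K/2$ and $n\ge2$, then $\mathsf G_q$ almost surely determines $y$ up to sign.*

Define the minimax error
$$\mathcal R_q=\inf_{\hat u}\ \sup_{u_1,\dots,u_K}\mathbb E\big[1-\langle\hat u,u_1\rangle^2\big],$$
where $\hat u$ ranges over level-$q$ estimators of unit length.

**Theorem 2.** *In model (1), for every $1\le q\le K$,*
$$\mathcal R_q\ge(1-o(1))\frac{\Psi_q}{1+\Psi_q}.$$
*If $\Psi_q\to0$, then $\mathcal R_q=(1+o(1))\Psi_q$.*

Thus consistent recovery is possible exactly when $\Psi_q\to0$. When $\Psi_q\to\infty$, no estimator achieves a nonvanishing correlation. Each additional row mode lowers the threshold by a factor $n^{1/4}$ until half of the modes are reached, and at that point the threshold drops to $\sqrt n$. For $K=7$ and $q=1,2,3,4$, the threshold exponents are $7/4$, $3/2$, $5/4$ and $1/2$.

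By comparison, the threshold for the leading singular vector of an unfolding is $n^{K/4}$ for every shape [2]. The estimator attaining Theorem 2 uses exhaustive search when $q\ge2$, and we make no claim about its running time.

### 2.3 Optimality of ordinary unfolding

For $q=1$ we also determine the error inside the critical window.

**Theorem 3.** *In model (1),*
$$\mathcal R_1=(1+o(1))\min\left\{1,\ \frac n{\beta^2}+\frac{n^K}{\beta^4}\right\},$$
*and the leading left singular vector of $Y_{(\{1\})}$ attains this error.*

In particular, if $\beta\le n^{K/4}$ and $u_1$ is uniform, every unit vector computed from the $K$ mode-wise Gram matrices is asymptotically orthogonal to $u_1$. The results of Sections 2.2 and 2.3 are proved in Appendix B.

## 3 The limits of the subspace norm

### 3.1 Choosing the subspace

Given orthogonal projectors $\hat P_1,\dots,\hat P_K$ of rank $H$, let $\mathcal V_k$ be the range of
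$$\hat P_1\otimes\cdots\otimes\hat P_{k-1}\otimes I\otimes\hat P_{k+1}\otimes\cdots\otimes\hat P_K,$$
and let $\mathcal V=\sum_k\mathcal V_k$. The subspace norm estimator of [22] is $\hat x=\sum_k\hat x_k$, where $(\hat x_k)$ minimizes
$$\frac12\Big\|y-\sum_kx_k\Big\|^2+\lambda\sum_k\|(X_k)_{(\{k\})}\|_*\qquad\text{over }x_k\in\mathcal V_k. \tag{2}$$
Here $\|\cdot\|_*$ is the nuclear norm. In [22], $\hat P_k$ projects onto the top $H$ eigenvectors of $G_{\{k\}}$. We call this the *HOSVD rule*.

The error bound in [22, Theorem 2] is the sum of an estimation term, of order $\sqrt n+\sqrt{H^{K-1}}$, and an approximation term. We show that the approximation term can dominate even well above the threshold $n^{K/4}$.

### 3.2 Analysis

**Theorem 4.** *Consider model (1) with $n$ sufficiently large.*

*(i) Let the factors be independent and uniform, and let $\hat P_1,\dots,\hat P_K$ be any level-$q$ projectors of rank $H\le n/2$. For every $t>0$, with probability at least $1-Ct$,*
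$$\min_{x'\in\mathcal V}\|x'-x\|\ge t\,\beta\min\{1,\Psi_q\}.$$
*For $q=1$, the right side is at least $t\min\{\beta,n^K/\beta^3\}$.*

*(ii) With the HOSVD rule and $H=1$, the estimator (2) satisfies*
$$\mathbb E\|\hat x-x\|\le C\big(\lambda+\sqrt n+\min\{\beta,n^K/\beta^3\}\big).$$

The proof is in Appendix B.6. The HOSVD rule is rotation equivariant and its subspaces are nested. For this rule, part (i) therefore holds for every fixed signal, simultaneously for all $H\le n/2$ and all $\lambda$. It also covers the constrained version of (2) analyzed in [22].

Consequently, small relative error requires $\beta\gtrsim n^{K/4}$ for every such $H$. For $\beta\gg\sqrt n$, the ideal error $O(\sqrt n)$ is attainable with level-1 subspaces if and only if
$$\beta\gtrsim n^{(2K-1)/6}.$$
For third order tensors this is $n^{5/6}$, whereas factor recovery begins at $n^{3/4}$.

## 4 Conclusion

The two-phase error found in [22] is a property of the information in the Gram matrices. It persists, with an explicit exponent and constant, until the row modes make up half of the tensor. At level one the estimator of [22] cannot be improved, and this fixes the approximation error of the subspace norm. For $q\ge2$ and $\Psi_q$ of constant order, our bounds determine the minimax error only up to a constant factor. Its exact value in that window remains open for $2\le q<K/2$.

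## A Proof of Theorem 1

In this appendix, $n$ is large and constants may also depend on $L$. Fix an orthonormal basis $A_1,\dots,A_D$ of $\mathcal A$, and use it to identify $\mathcal A$ with $\mathbb R^D$. Put
$$\alpha=\frac DN\le\binom Kq n^{2q-K}\le\frac Cn,\qquad \mu=\sqrt{\binom Kq\Big/m}.$$
Observing $\mathsf G_q$ is equivalent to observing $T=(\tfrac12y^\top A_iy)_{i\le D}$. Let $J_y$ be the $N\times D$ matrix with columns $A_iy$. Then $\nabla_y[f(T)]=J_y\,\nabla f(T)$ for smooth $f$.

### A.1 The Jacobian is well conditioned

**Lemma 3.** *We have $\sum_iA_i^2=\alpha I$, and $\|A\|\le\mu\|A\|_F$ for all $A\in\mathcal A$.*

*Proof.* The sum $\sum_iA_i^2$ does not depend on the orthonormal basis. Conjugation by a Kronecker product of orthogonal matrices is an isometry of $\mathcal A$, so the sum commutes with all such products. These products span $\mathbb R^{N\times N}$. Hence the sum is scalar, and its trace is $D$.

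For the second claim, split $\mathbb R^{n\times n}$ into the multiples of $I$ and the traceless matrices. This gives an orthogonal decomposition
$$\mathbb R^{N\times N}=\bigoplus_W\mathcal M_W, \tag{3}$$
where $W$ is the set of modes with a traceless factor. Each $\mathcal M_W$ is closed under transposition, and $\mathcal A$ is the symmetric part of $\bigoplus_{|W|\le q}\mathcal M_W$. Assign each such $W$ to one set $S\supseteq W$ of size $q$. Then $A=\sum_SB_S\otimes I$ with mutually orthogonal terms, so $\|A\|_F^2=m\sum_S\|B_S\|_F^2$. Therefore $\|A\|\le\sum_S\|B_S\|_F\le\mu\|A\|_F$. ∎

In particular, for every $h\in\mathbb R^N$,
$$\|J_h\|\le\mu\|h\|,\qquad\|J_h\|_F^2=\alpha\|h\|^2. \tag{4}$$
Write $\kappa=\mu\|x\|$. By assumption, $\kappa\le C$.

**Lemma 4.** *There is a constant $C_1$ such that, with probability at least $1-4e^{-cm}$, all $D$ singular values of $J_y$ lie in $[1/2,C_1]$.*

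*Proof.* Let $\mathcal B$ be the Frobenius unit ball of $\mathcal A$, and let $\mathcal N(t)$ be its covering number in spectral norm. For independent standard Gaussians $g_i$, the dual Sudakov inequality [14] and the bound for matrix Gaussian series [19] give
$$t\sqrt{\log\mathcal N(t)}\le C\,\mathbb E\Big\|\sum_ig_iA_i\Big\|\le C\Big(\Big\|\sum_iA_i^2\Big\|\log 2N\Big)^{1/2}\le C\sqrt{\alpha\log n}.$$
For $t\le1/N$ we use instead the volume bound $\log\mathcal N(t)\le D\log(3/t)$. Together these give
$$\gamma:=\int_0^1\sqrt{\log\mathcal N(t)}\,dt\le C\sqrt\alpha\,\log^{3/2}n\to0.$$

We apply [12, Theorem 3.1 and (2.1)]. For a set of matrices with Frobenius radius $1$, radius at most $\mu$ in spectral norm, and entropy integral $\gamma\le1$, it gives
$$\mathbb P\Big(\sup_{A\in\mathcal B}\big|\|Az\|^2-\|A\|_F^2\big|>C(\gamma+\mu)+t\Big)\le2e^{-ct^2/\mu^2},\qquad0<t\le1.$$
So this supremum is at most $1/4$, except with probability $2e^{-cm}$.

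The Gaussian process $\langle A^2x,z\rangle$ on $\mathcal B$ has standard deviation at most $\kappa\mu$. Its increments have standard deviation at most $2\kappa\|A-A'\|$. By Dudley's inequality, the expected supremum of its absolute value is at most $C\gamma$. By Gaussian concentration, that supremum is at most $1/8$, except with probability $2e^{-cm}$.

Outside these two events, every $A\in\mathcal A$ with $\|A\|_F=1$ satisfies
$$\|Ay\|^2=\|Az\|^2+2\langle A^2x,z\rangle+\|Ax\|^2\in[\tfrac12,\ \tfrac32+\kappa^2].\qquad∎$$

### A.2 Integration by parts

For a smooth function $F$ of $y$ with values in a Euclidean space, define
$$\|F\|_{(l)}^2=\sum_{j=0}^l\mathbb E\|\nabla^jF(y)\|^2.$$
Arrays of derivatives always carry the Euclidean norm.

Let $\Omega_0$ be the set of $y$ satisfying the conclusion of Lemma 4. Let $\Omega$ be the open set on which the singular values of $J_y$ lie in $(1/4,2C_1)$. By (4), $\Omega_0$ is compact and its closed $2$-neighborhood lies in $\Omega$.

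Fix a smooth probability density $\phi$ supported in $[-1/2,1/2]$. Let $\chi$ be the indicator of the $1$-neighborhood of $\Omega_0$, convolved with $\prod_{a=1}^N\sqrt N\phi(\sqrt N\,y_a)$. Then $0\le\chi\le1$, the function $\chi$ equals $1$ near $\Omega_0$ and has compact support in $\Omega$, and $\|\nabla^j\chi\|\le C_jN^j$. By Lemma 4, for each fixed $j\ge0$, the $L^4$ norm of $\nabla^j(1-\chi)$ decays faster than any power of $n$.

Let $P$ be a vector-valued polynomial of degree at most two. Its Hermite expansion and Gaussian hypercontractivity give $\|\nabla^jP\|_{L^4}\le C\|P\|_{L^2}$, independently of the dimensions. The product rule and Cauchy–Schwarz now yield
$$\|\chi P\|_{(l)}\le C_l\|P\|_{L^2},\qquad\|(1-\chi)P\|_{(l)}\le C_ln^{-K}\|P\|_{L^2},\qquad\|\nabla\chi\|_{(l)}\le C_ln^{-K}. \tag{5}$$

For a vector field $w$ on $\mathbb R^N$, let $\delta w=\sum_a(z_aw_a-\partial_aw_a)$. Gaussian integration by parts gives $\mathbb E[g\,\delta w]=\mathbb E\langle\nabla g,w\rangle$. We also have
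$$\mathbb E(\delta w)^2=\mathbb E\|w\|^2+\sum_{a,a'}\mathbb E[\partial_aw_{a'}\,\partial_{a'}w_a],\qquad\partial_a\delta w=w_a+\delta(\partial_aw).$$
Iterating the second identity and applying the first gives
$$\|\delta w\|_{(l)}\le C_l\|w\|_{(l+1)}. \tag{6}$$

**Lemma 5.** *Let $f\in C_c^\infty(\mathbb R^D)$, and let $F:\mathbb R^N\to(\mathbb R^D)^{\otimes l}$ be smooth with compact support in $\Omega$. Then*
$$\big|\mathbb E\langle(\nabla^lf)(T),F\rangle\big|\le C_l\,\|f(T)\|_{L^2}\,\|F\|_{(l)}.$$

*Proof.* For a matrix-valued function $M$, define the pointwise quantity $|M|_j=\sup_{\|h\|=1}\|\nabla^j(Mh)\|$, where $h$ is a constant vector. For a vector-valued function $g$, apply this definition to each partial derivative of $g$ in the product rule. This gives
$$\|\nabla^j(Mg)\|\le\sum_{i=0}^j\binom ji|M|_i\,\|\nabla^{j-i}g\|. \tag{7}$$

Consider $J=J_y$ on $\Omega$. We have $|J|_0=|J^\top|_0\le2C_1$. Orthonormality of the $A_i$ gives $|J|_1=1$, and Lemma 3 gives $|J^\top|_1=\sqrt\alpha$. All higher derivatives vanish. By (7), the matrix $\Gamma=J^\top J$ satisfies $|\Gamma|_j\le C_j$. Also $|\Gamma^{-1}|_0\le16$. Differentiating $\Gamma\Gamma^{-1}h=h$ gives
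$$|\Gamma^{-1}|_j\le16\sum_{i=1}^j\binom ji|\Gamma|_i\,|\Gamma^{-1}|_{j-i}.$$
By induction and (7), $U=J\Gamma^{-1}$ satisfies $|U|_j\le C_j$ on $\Omega$.

Write $F=(F_{\mathbf i})$, with $\mathbf i\in\{1,\dots,D\}^{l-1}$ and $F_{\mathbf i}\in\mathbb R^D$. Since $J^\top U=I$,
$$\mathbb E\langle(\nabla\partial_{\mathbf i}f)(T),F_{\mathbf i}\rangle=\mathbb E\langle\nabla_y[(\partial_{\mathbf i}f)(T)],UF_{\mathbf i}\rangle=\mathbb E\big[(\partial_{\mathbf i}f)(T)\,\delta(UF_{\mathbf i})\big].$$
The array $F'=(\delta(UF_{\mathbf i}))$ has compact support in $\Omega$. Applying (6) and (7) to each $\mathbf i$ and summing squares gives $\|F'\|_{(l-1)}\le C_l\|F\|_{(l)}$. Repeat this step $l$ times in all, and finish with Cauchy–Schwarz. ∎

### A.3 Expansion of the score

Assume $\|r\|=1$. The coordinate vector of $A=\Pi(rx^\top)$ is $J_x^\top r$, so $\|A\|_F\le\kappa$. Since $Q=2\langle Ax,z\rangle+z^\top Az-\operatorname{tr}A$, we have
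$$\langle v,z\rangle-Q=\delta w,\qquad w=r-Az.$$
The variable $Q$ is a function of $T$, and $C_c^\infty(\mathbb R^D)$ is dense in $L^2$ of the law of $T$. Moreover, $n^{-K}\le n^{q-K/2}\|x\|/\sqrt m$. It therefore suffices to prove
$$|\mathbb E[f(T)\,\delta w]|\le C(\kappa\sqrt\alpha+n^{-K}) \tag{8}$$
for all $f\in C_c^\infty(\mathbb R^D)$ with $\|f(T)\|_{L^2}\le1$.

By (5) and (6), replacing $w$ by $\chi w$ changes the expectation by at most $Cn^{-K}$. After this replacement, the expectation equals
$$\mathbb E\,\chi\langle\nabla f(T),J_y^\top w\rangle=\mathbb E\,\chi\langle\nabla f(T),J_x^\top r-J_y^\top Az\rangle+\mathbb E\,\chi\langle\nabla f(T),J_z^\top r\rangle. \tag{9}$$

**The first term.** The $i$th coordinate of $J_y^\top Az$ is $x^\top A_iAz+z^\top A_iAz$. Its mean is $\langle A_i,A\rangle=(J_x^\top r)_i$, and its variance is at most $\|AA_ix\|^2+2\|AA_i\|_F^2$. By Lemma 3, these variances sum to at most
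$$\alpha\|A\|^2\|x\|^2+2\alpha\|A\|_F^2\le C\alpha\kappa^2.$$
Lemma 5 and (5) bound the first term in (9) by $C\kappa\sqrt\alpha$.

**The second term.** Define linear maps $F_l:\mathbb R^N\to(\mathbb R^D)^{\otimes l}$ and numbers $E_l$ by
$$F_l(h)=(r^\top A_{i_1}\cdots A_{i_l}h)_{i_1,\dots,i_l},\qquad E_l=\mathbb E\,\chi\langle(\nabla^lf)(T),F_l(z)\rangle.$$
The second term in (9) is $E_1$. Repeated use of $\sum_iA_i^2=\alpha I$ gives
$$\mathbb E\|F_l(z)\|^2=\|F_l\|_F^2=\sum_{i_1,\dots,i_l}\|A_{i_l}\cdots A_{i_1}r\|^2=\alpha^l,$$
$$\|F_{l+1}(x)\|^2=\sum_{i_1,\dots,i_l}\|J_x^\top A_{i_l}\cdots A_{i_1}r\|^2\le\kappa^2\alpha^l.$$

Integrate by parts in the factor $z$ of $F_l(z)$. Since $\nabla_yT_i=A_ix+A_iz$, we obtain
$$E_l=\mathbb E\langle(\nabla^lf)(T),F_l(\nabla\chi)\rangle+\mathbb E\,\chi\langle(\nabla^{l+1}f)(T),F_{l+1}(x)\rangle+E_{l+1}.$$
Lemma 5 and (5) therefore give
$$|E_l-E_{l+1}|\le C_l(n^{-K}+\kappa\alpha^{l/2}),\qquad|E_{2K}|\le C\alpha^K\le Cn^{-K}.$$
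Summing over $1\le l<2K$ yields $|E_1|\le C(\kappa\sqrt\alpha+n^{-K})$. This proves (8) and the theorem. ∎

## B Proofs for the rank one model

### B.1 Proof of Corollary 1

Jensen's inequality always gives $\mathbb E\langle s,h\rangle^2\le\beta^2$. This settles $q\ge K/2$. If $q<K/2$ and $\beta^2>Lm$, it gives the bound $(1+1/L)\,n/\Psi_q$.

Suppose $q<K/2$ and $\beta^2\le Lm$, and apply Theorem 1 with $r=x_h$. The symmetric part of $rx^\top$ is
$$\tfrac\beta2(hu_1^\top+u_1h^\top)\otimes\bigotimes_{k\ge2}u_ku_k^\top.$$
Its first factor is traceless. Write each other factor as $I/n+(u_ku_k^\top-I/n)$. By (3), $A$ consists of the terms in which at most $q-1$ of these other factors are traceless. The two pieces multiply $u_k$ by $1/n$ and $1-1/n$, respectively. Hence
$$Ax=\frac{\beta^2\omega}2\,x_h,\qquad\omega=n^{1-K}\sum_{j=0}^{q-1}\binom{K-1}j(n-1)^j=(1+O(1/n))\frac bm.$$
It follows that $v=(1+\beta^2\omega)x_h$ and $\|A\|_F^2=x_h^\top Ax=\beta^2\omega/2$. Thus
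$$\mathbb EQ^2=2\|A\|_F^2+4\|Ax\|^2=\beta^2\omega(1+\beta^2\omega).$$
Theorem 1 now gives
$$\Big\|\langle s,h\rangle-\frac{\beta\,Q}{1+\beta^2\omega}\Big\|_{L^2}\le\frac{C_L\,\beta^2}{\sqrt{nm}}. \tag{10}$$
Therefore
$$\mathbb E\langle s,h\rangle^2=\big(1+O_L(n^{-1/2})\big)\frac{\beta^4\omega}{1+\beta^2\omega}=\big(1+O_L(n^{-1/2})\big)\frac n{\Psi_q}.$$
Let $n\to\infty$ and then $L\to\infty$. ∎

### B.2 Proof of Lemma 1

Write $u=u_1$, and let $p_u(y)$ be the density of $y$. Let $V(u,\mathsf G_q)$ be a tangent vector field on the sphere, bounded together with its first derivatives in $u$. Apply the divergence theorem on the sphere to $p_u(y)V$ and integrate over $y$. The derivative of $\log p_u(y)$ in a tangent direction $h$ is $\beta\langle x_h,z\rangle$. Conditioning on $(u,\mathsf G_q)$ therefore gives
$$\mathbb E\big[\operatorname{div}V+\langle V,s\rangle\big]=0. \tag{11}$$
We will also use that, for any matrix $M$ not depending on $u$,
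$$\operatorname{div}\big((I-uu^\top)Mu\big)=\operatorname{tr}M-n\,u^\top Mu. \tag{12}$$

Put $e=\|(I-\hat P)u\|^2$ and $V_0=(I-uu^\top)\hat Pu$. Then $\|V_0\|^2=e(1-e)$, and the spherical gradient of $e$ is $-2V_0$. For $\varepsilon>0$, take
$$V=\frac{V_0}{e+\varepsilon},\qquad\tau=\frac{1-e}{e+\varepsilon}.$$
We have $\|V\|^2\le\tau$, and by (12),
$$-\operatorname{div}V=\frac{(n-H)(1-e)-He}{e+\varepsilon}-\frac{2e(1-e)}{(e+\varepsilon)^2}\ge a\tau-H.$$
Thus (11) implies
$$a\,\mathbb E\tau-H\le\sqrt{\mathbb E\tau\ \mathbb E\|s\|^2}\le\frac a2\,\mathbb E\tau+\frac{\mathbb E\|s\|^2}{2a}.$$
Corollary 1 gives $\mathbb E\|s\|^2\le(1+o(1))n^2/\Psi_q$. Rearrange, and let $\varepsilon\downarrow0$ by monotone convergence. ∎

### B.3 Proof of Lemma 2

All shifts of the standard Gaussian measure have the same null sets, so we may take $x=0$. Let $S=\{1,\dots,\lfloor K/2\rfloor\}$. Since $q\ge\lceil K/2\rceil\ge2$, the data determine $G_S$, $G_{S^c}$ and $G_{\{1,K\}}$.

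We can generate $Y_{(S)}=\sum_i\sigma_ia_ib_i^\top$ from independent Haar frames $(a_i)$ and $(b_i)$ and an independent vector of singular values that has a density. The singular values are almost surely positive and distinct. Any tensor with the same $G_S$ and $G_{S^c}$ is then of the form $y^\epsilon=\sum_i\epsilon_i\sigma_i\,a_i\otimes b_i$, with signs $\epsilon_i$.

Let $C_{ij}$ be the partial trace of $a_ia_j^\top\otimes b_ib_j^\top$ over modes $2,\dots,K-1$. Then
$$G_{\{1,K\}}(y)-G_{\{1,K\}}(y^\epsilon)=2\sum_{i<j:\ \epsilon_i\ne\epsilon_j}\sigma_i\sigma_j\,(C_{ij}+C_{ij}^\top). \tag{13}$$

Fix $i<j$. Each of the pairs $(a_i,a_j)$ and $(b_i,b_j)$ can be generated from two Gaussian vectors by Gram–Schmidt. Up to a positive normalization, $C_{ij}+C_{ij}^\top$ is therefore a polynomial in four independent Gaussian vectors. This polynomial is not zero. Indeed, for standard basis vectors $\mathbf e_1,\mathbf e_2$ and unit vectors $d,d'$ on the remaining modes, the choice
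$$a_i=\mathbf e_1\otimes d,\quad a_j=\mathbf e_2\otimes d,\quad b_i=d'\otimes\mathbf e_1,\quad b_j=d'\otimes\mathbf e_2$$
gives $C_{ij}=\mathbf e_1\mathbf e_2^\top\otimes\mathbf e_1\mathbf e_2^\top$. Hence $C_{ij}+C_{ij}^\top\ne0$ almost surely.

For each nonconstant $\epsilon$, the expression (13) is thus a nonzero polynomial in the singular values, and it almost surely does not vanish. A finite search over signs recovers $\pm y$. ∎

### B.4 Proof of Theorem 2

The lower bound follows from Lemma 1 with $\hat P=\hat u\hat u^\top$ and the inequality $\mathbb Ee\ge1/\mathbb E[1/e]$.

For the upper bound, Lemma 2 lets us assume that $q<K/2$ or $q=K$. Put $\psi=n/\beta^2+nm/(b\beta^4)$. If $\Psi_q\to0$, then $\psi=(1+o(1))\Psi_q$ in both cases.

**The estimator.** For each $S\ni1$ of size $q$, let $\bigotimes_{k\in S}\tilde u^S_k$ maximize $d^\top G_Sd$ over Kronecker products $d$ of unit vectors. Put $\tilde W_S=I_n\otimes\bigotimes_{k\in S\setminus\{1\}}\tilde u_k^S$. Let $\hat u$ be a leading eigenvector of
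$$\hat M=\sum_{S\ni1}\tilde W_S^\top(G_S-mI)\tilde W_S.$$
For $q=1$, this is the ordinary unfolding estimator.

**A uniform noise bound.** Let $u_S=\bigotimes_{k\in S}u_k$ and $\Delta_S=G_S-mI-\beta^2u_Su_S^\top$. Define
$$\eta=\beta^{-2}\max_{S,d,d'}|d^\top\Delta_Sd'|,$$
where $d,d'$ range over Kronecker products of unit vectors.

For fixed $d,d'$, the variable $d^\top\Delta_Sd'$ is a centered Gaussian of variance at most $4\beta^2$ plus a sum of $m$ independent centered variables of bounded subexponential norm. By multilinearity, restricting each of the $2q$ unit vectors to a $1/(4q)$-net loses at most a factor of two in the maximum. The product of these nets has size $e^{O(n)}$. Bernstein's inequality and a union bound give
$$\mathbb P\big(\beta^2\eta>C(\beta\sqrt t+\sqrt{mt}+t)\big)\le e^{-t}\qquad(t\ge n).$$
Hence $\mathbb E\eta^3\le C\psi^{3/2}$ when $\psi\le1$.

**Perturbation.** Comparing the maximizer with $u_S$ gives $\prod_{k\in S}\langle\tilde u_k^S,u_k\rangle^2\ge1-2\eta$. After changing signs, which does not affect $\hat M$, we have $\|\tilde u_k^S-u_k\|\le2\sqrt\eta$.

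Put $\tilde\Xi=\sum_{S\ni1}\tilde W_S^\top\Delta_S\tilde W_S$, and let $\Xi$ be the same sum with the true factors in place of the $\tilde u_k^S$. Then
$$\hat M=\tilde b\beta^2u_1u_1^\top+\tilde\Xi,\qquad\tilde b\ge b(1-2\eta),$$
$$\|\Xi\|,\ \|\tilde\Xi\|\le b\beta^2\eta,\qquad\|\tilde\Xi-\Xi\|\le C\beta^2\eta^{3/2}.$$
The last bound follows by replacing one factor at a time.

The leading eigenvalue of $\hat M$ is at least $b\beta^2(1-3\eta)$. Applying $P=I-u_1u_1^\top$ to the eigenvector equation gives
$$b\beta^2(1-4\eta)\|P\hat u\|\le\|P\tilde\Xi u_1\|.$$
For $\eta\le1/8$, this implies
$$\|P\hat u\|\le\frac{\|P\Xi u_1\|}{b\beta^2}+C\eta^{3/2}. \tag{14}$$
For $\eta>1/8$, (14) holds after increasing $C$, because $\|P\hat u\|\le1$.

**The leading term.** For a unit vector $h\perp u_1$, we have $h^\top\Xi u_1=y^\top By$, where
$$B=\sum_{S\ni1}\tfrac12(hu_1^\top+u_1h^\top)\otimes\bigotimes_{k\in S\setminus\{1\}}u_ku_k^\top\otimes I$$
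and the identity acts on the modes outside $S$. This quadratic form has mean zero. Moreover,
$$Bx=\frac{b\beta}2\,x_h,\qquad2\|B\|_F^2=\sum_{S,S'\ni1}n^{K-|S\cup S'|}=(1+O(1/n))\,bm.$$
Its variance is therefore $b^2\beta^2+(1+O(1/n))bm$. Sum over an orthonormal basis of $u_1^\perp$ and use (14) to obtain
$$\big(\mathbb E\|P\hat u\|^2\big)^{1/2}\le(1+O(1/n))\sqrt\psi+C\psi^{3/4}.$$
Since $\|P\hat u\|^2=1-\langle\hat u,u_1\rangle^2$, the theorem follows. ∎

### B.5 Proof of Theorem 3

Here $m=n^{K-1}$. By passing to subsequences, we may assume that $\beta^2/\sqrt{nm}\to\theta\in[0,\infty]$. Theorem 2 and its proof cover $\theta=0$ and $\theta=\infty$. So let $0<\theta<\infty$, in which case $\Psi_1\to\theta^{-2}$.

In this regime, the squared correlation of the leading left singular vector with $u_1$ converges in probability to $(1-\theta^{-2})_+$; see [2, Theorem 2.4] and [8, Theorem 1.2]. We show that no level-1 estimator $\hat u$ does better when $u=u_1$ is uniform.

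Put $W=(G_{\{1\}}-mI)/\sqrt{nm}$. Direct second moment calculations give $u^\top Wu\to\theta$ in $L^2$ and $\mathbb E\|Wu\|^2=O(1)$. In (10) we now have $\omega=1/m$ and $Q=\beta\,h^\top G_{\{1\}}u/m$. Since $\beta^2/m\to0$,
$$\mathbb E\big\|s/n-\theta(I-uu^\top)Wu\big\|^2\to0.$$

Let $M=M(\mathsf G_1)$ have rank at most one and bounded spectral norm. Apply (11) and (12) with $V=(I-uu^\top)Mu$, and divide by $n$. This gives
$$\mathbb E\big[-u^\top Mu+\theta\,u^\top WMu-\theta(u^\top Wu)(u^\top Mu)\big]=o(1).$$
With $\zeta=\theta+1/\theta$, it follows that
$$\mathbb E\big[u^\top(\zeta I-W)Mu\big]=o(1), \tag{15}$$
uniformly over such $M$ with a given norm bound.

Fix $\varepsilon>0$ and define
$$\rho(t)=\frac{\zeta-t}{\varepsilon^2+(\zeta-t)^2},\qquad p(t)=1-(\zeta-t)\rho(t)=\frac{\varepsilon^2}{\varepsilon^2+(\zeta-t)^2}.$$
Take $M=\rho(W)\hat u\hat u^\top$, which has norm at most $1/(2\varepsilon)$. Then (15) reads
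$$\mathbb E\langle\hat u,u\rangle^2=\mathbb E\big[\langle p(W)u,\hat u\rangle\langle\hat u,u\rangle\big]+o(1).$$
The product on the right is at most $\frac12\|p(W)u\|^2+\frac12\langle\hat u,u\rangle^2$. Since $p^2\le p$, we obtain
$$\mathbb E\langle\hat u,u\rangle^2\le\mathbb E\,u^\top p(W)u+o(1). \tag{16}$$

It remains to evaluate the right side. Let $Z$ be the mode-1 unfolding of $z$, and put $W_0=(ZZ^\top-mI)/\sqrt{nm}$. The cross term between signal and noise in $W$ has norm $O_{\mathbb P}(\beta/\sqrt m)$. Hence $\|W-W_0-\theta uu^\top\|\to0$ in probability.

Since $m/n\to\infty$, the empirical spectral distribution of $W_0$ converges to the semicircle law on $[-2,2]$ [1]. Put $\xi=\zeta+i\varepsilon$. As $u$ is uniform and independent of $W_0$, we have $u^\top(\xi I-W_0)^{-1}u\to g$ in probability, where $g+1/g=\xi$ and $|g|<1$. The Sherman–Morrison formula then gives
$$u^\top p(W)u=\operatorname{Re}\big[i\varepsilon\,u^\top(\xi I-W)^{-1}u\big]\ \to\ \operatorname{Re}\frac{i\varepsilon g}{1-\theta g}=1-\frac{\operatorname{Re}g}\theta.$$
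The last equality uses $i\varepsilon=(1-\theta g)(\theta-g)/(\theta g)$. The expectations converge as well, because $0\le p\le1$.

Finally, $g\to\min\{\theta,1/\theta\}$ as $\varepsilon\downarrow0$. So (16) yields $\limsup\mathbb E\langle\hat u,u\rangle^2\le(1-\theta^{-2})_+$. ∎

### B.6 Proof of Theorem 4

Put $e_k=\|(I-\hat P_k)u_k\|^2$.

(i) The orthogonal projector $(I-\hat P_1)\otimes(I-\hat P_2)\otimes I\otimes\cdots\otimes I$ annihilates every $\mathcal V_k$. Hence the distance from $x$ to $\mathcal V$ is at least $\beta\sqrt{e_1e_2}$. Apply Lemma 1 to modes $1$ and $2$, each time conditioning on the other factors. This gives
$$\mathbb E(e_1e_2)^{-1/2}\le\tfrac12\,\mathbb E\big[e_1^{-1}+e_2^{-1}\big]\le\frac C{\min\{1,\Psi_q\}}.$$
Markov's inequality proves the claim.

(ii) Let $\Pi_k$ and $\Pi_{\mathcal V}$ be the orthogonal projectors onto $\mathcal V_k$ and $\mathcal V$. The $\Pi_k$ commute, so $\Pi_{\mathcal V}\preceq\sum_k\Pi_k$. We bound the three terms in
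$$\hat x-x=(\hat x-\Pi_{\mathcal V}y)+\Pi_{\mathcal V}z-(I-\Pi_{\mathcal V})x.$$

For $H=1$, each nuclear norm in (2) is a Euclidean norm. Optimality in $x_k$ gives $\|\Pi_k(y-\hat x)\|\le\lambda$. The first term therefore has norm at most $\sqrt K\lambda$.

Each $\|\Pi_kz\|$ is at most the largest inner product of $z$ with a Kronecker product of unit vectors. The net argument in Appendix B.4 then gives $\mathbb E\|\Pi_{\mathcal V}z\|\le C\sqrt n$.

The third term consists of the components of $x$ that lie outside the estimated subspace in at least two modes. Thus
$$\|(I-\Pi_{\mathcal V})x\|\le\beta\Big(\sum_{k<l}e_ke_l\Big)^{1/2}\le\beta\sum_ke_k.$$
By Theorem 3, the expectation of the right side is at most
$$C\beta\min\{1,\Psi_1\}\le C\big(\min\{\beta,n/\beta\}+\min\{\beta,n^K/\beta^3\}\big).$$
Since $\min\{\beta,n/\beta\}\le\sqrt n$, the proof is complete. ∎
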